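\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\dd}{{\rm d}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A short derivation of spike correlations in threshold-crossing
neurons with Gaussian inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two model neurons that spike when their stationary Gaussian
potentials cross thresholds from below. Burak, Lewallen, and Sompolinsky
evaluated the correlation function of the spike trains and found that it is
asymmetric in time when the thresholds differ. We give a simpler proof of
their result. Provided that the two potentials and their slopes have a joint
density, two scalar regressions reduce the correlation function to the average
of $(U_+^2-V^2)_+$ over a Gaussian pair $U,V$. For identical inputs, in both
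regularity classes of the original work, all the short-lag laws then follow
from one inequality and one change of variables. These also give the prefactor
for spikes in reversed order, and a proof of the peak latency law for nearby
thresholds. Finally, if the potentials have equal variances, equal slope
variances, and an even cross-covariance, the neuron with the lower threshold
tends to fire first at every positive lag at which the cross-covariance has
negative slope.
\end{abstract}

\section{Introduction}

When one neuron tends to fire shortly before another, it is tempting to infer
a connection between them. A shared fluctuating input can have the same
effect. A minimal setting in which to see this is a pair of neurons that
spike at the upward threshold crossings of a Gaussian potential.

The statistics of such crossings were studied by Rice (1954) and by Cram\'er
and Leadbetter (1967), and were applied to neural firing by Jung (1994).
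Burak, Lewallen, and Sompolinsky (2009), referred to below as BLS, evaluated
the spike correlation function for two arbitrary thresholds and obtained its
behavior at short lags and for weak correlations. They found that the neuron
with the lower threshold leads, with a latency proportional to the difference
in thresholds when this difference is small. Tchumatchenko et al.\ (2010)
independently found the asymmetry for weakly correlated inputs.

The level-crossing approach was pursued further by Badel (2011) and by
Di Bernardino, Le\'on, and Tchumatchenko (2014), who gave a series expansion
of the correlation function. Schwalger (2021) calculated the zero-lag
auto-correlation for a leaky integrator with exponentially correlated input
and a moving threshold. Recently, Rawat et al.\ (2026) expressed the case of
a single potential and a single threshold through Owen's $T$ function.

Here we prove the main result of BLS (their Sec.~V and Appendices B and C) by
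a shorter route. We pass to sums and differences of both the potentials and
their slopes before conditioning. The product of the rectified slopes then
becomes $(U_+^2-V^2)_+$, which differs from $U_+^2$ by at most $V^2$. This
inequality accounts for the whole correlation peak. The remaining short-lag
regimes are limits of a single integral.

The assumptions are set out in Sec.~2, and the firing rate is recalled in
Sec.~3. The results are stated in Sec.~4 and compared with earlier derivations
in Sec.~5. The two appendices contain the complete proofs.

\section{Formalism and assumptions}

Neuron $i=1,2$ has a threshold $\theta_i$ and a generating potential $g_i$.
Its spike train is
\[
\chi_i(t)=\delta[g_i(t)-\theta_i]\,[\dot g_i(t)]_+ ,\qquad x_+=\max(x,0).
\]
The potentials are jointly Gaussian and stationary, have zero mean, and are
differentiable in mean square. We measure each potential and its threshold in
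units of the standard deviation of that potential, so that $\av{g_i^2}=1$, and
write
\[
w(t)=\av{g_1(0)g_2(t)},\qquad \lambda_i=\av{\dot g_i^2},
\]
\[
\lambda=\tfrac12(\lambda_1+\lambda_2),\qquad
\theta=\tfrac12(\theta_1+\theta_2),\qquad \Delta=\theta_2-\theta_1 .
\]
By stationarity $\av{g_i(t)\dot g_i(t)}=0$, and
\begin{equation}
\av{g_1(0)\dot g_2(t)}=-\av{\dot g_1(0)g_2(t)}=w'(t),\qquad
\av{\dot g_1(0)\dot g_2(t)}=-w''(t).
\label{cov}
\end{equation}

We assume throughout, as is implicit in BLS, that
$(g_1(0),\dot g_1(0),g_2(t),\dot g_2(t))$ has a density $P$ at the lags under
consideration. As in that work, the spike correlation function is defined by
Rice's integral
\begin{equation}
c(t)=\av{\chi_1(0)\chi_2(t)}
=\int_0^\infty\!\!\int_0^\infty q_1q_2\,P(\theta_1,q_1,\theta_2,q_2)\,
\dd q_1\dd q_2 .
\label{def}
\end{equation}
The standard normal density and distribution function are denoted by $\varphi$
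and $\Phi$. The notation $F\sim G$ means $F/G\to1$.

\subsection*{Identical inputs}

The short-lag results concern the case $g_1=g_2=g$, with $P$ existing for all
$t\ne0$.\footnote{This holds whenever $g$ has a spectral density, in particular
for filtered white noise. A linear relation among the four variables would
make the analytic function
$k_1+k_2i\omega+(k_3+k_4i\omega)e^{i\omega t}$ vanish on a set of frequencies
of positive measure, which forces all $k_j=0$.}
Then $w$ is even. Let $W_k$ be its $k$th derivative from the right at $0$, so
that $W_0=1$, $W_1=0$, and $W_2=-\lambda<0$. We treat the two classes of
potentials considered by BLS:
\begin{itemize}
\item[] \emph{Class I}: $w$ is $C^4$ on some interval $[0,t_1]$, and
$W_3\neq0$.
\item[] \emph{Class II}: $w$ is $C^6$ on some interval $[0,t_1]$, and
$W_3=W_5=0$.
\end{itemize}
For example, white noise passed through two exponential filters with time
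constants $\tau_1,\tau_2$ is in class I, with $\lambda=1/\tau_1\tau_2$ and
$w'(t)<0$ for all $t>0$. The covariance $\exp(-t^2/2\tau^2)$ is in class II.

In class II we use the constants
\[
A=\frac{-W_6-W_4^2/\lambda}{144},\qquad B=\frac{W_4-\lambda^2}{4},\qquad
\beta=\frac{\lambda\theta}{2\sqrt B},
\]
and in class I we set $\beta=0$. It is shown in Appendix B that $W_3>0$ in
class I and that $A,B>0$ in class II.

\section{Firing rate}

Since $g_i$ and $\dot g_i$ are independent at equal times, the firing rate is
(Rice, 1954)
\[
r_i=\varphi(\theta_i)\av{(\dot g_i)_+}
=\frac{\sqrt{\lambda_i}}{2\pi}\,e^{-\theta_i^2/2}.
\]
Weighting the density of the slope by $q_+$ and normalizing gives the Rayleigh
density $(q/\lambda_i)e^{-q^2/2\lambda_i}$ on $q>0$, whose mean is
$\sqrt{\pi\lambda_i/2}$. For identical inputs we write $r$ for the rate at the
mean threshold $\theta$.

\section{Spike correlations}

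The theorem consists of statements (i)--(vii) below. Statements (i)--(iii) are
proved in Appendix A, and (iv)--(vii) in Appendix B. With $w,w',w''$ evaluated
at the lag $t$, define
\begin{equation}
\begin{aligned}
\mu&=-\frac{w'\Delta}{2(1-w)}, &\qquad
a^2&=\frac12\Big(\lambda-w''-\frac{w'^2}{1-w}\Big),\\
\nu&=\frac{w'\theta}{1+w}, &
b^2&=\frac12\Big(\lambda+w''-\frac{w'^2}{1+w}\Big),
\end{aligned}
\label{par}
\end{equation}
and
\begin{equation}
p=\frac{1}{2\pi\sqrt{1-w^2}}
\exp\Big[-\frac{\theta^2}{1+w}-\frac{\Delta^2}{4(1-w)}\Big].
\label{p}
\end{equation}

\medskip\noindent\textbf{(i) Exact form.} \emph{Let $(U,V)$ be Gaussian with
means $\mu,\nu$, variances $a^2,b^2$, and covariance
$(\lambda_2-\lambda_1)/4$. Then}
\begin{equation}
c(t)=p\,J,\qquad J=\av{(U_+^2-V^2)_+}.
\label{main}
\end{equation}
\emph{If $\lambda_1=\lambda_2$ then, with $z_\pm=(\pm u-\nu)/b$,}
\begin{align}
J&=\frac1a\int_0^\infty H(u)\,\varphi\Big(\frac{u-\mu}{a}\Big)\dd u,
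\label{single}\\
H(u)&=(u^2-\nu^2-b^2)\,[\Phi(z_+)-\Phi(z_-)]
+b(u+\nu)\varphi(z_+)+b(u-\nu)\varphi(z_-).
\label{H}
\end{align}

\subsection*{Spike cross-correlation}

\noindent\textbf{(ii) Order of firing.} \emph{If $\lambda_1=\lambda_2$ and $w$
is even, then $c(t)-c(-t)$ has the same sign as $-w'(t)\Delta$, and vanishes
exactly when this product does.}

\medskip
Thus, for the double exponential filter, $\theta_2>\theta_1$ implies
$c(t)>c(-t)$ at every $t>0$.

\medskip\noindent\textbf{(iii) Weak correlation.} \emph{For fixed $\theta_i$
and $\lambda_i>0$, as $\eta=|w|+|w'|+|w''|\to0$,}
\begin{equation}
\frac{c(t)}{r_1r_2}=1+\theta_1\theta_2\,w
+\sqrt{\frac\pi2}\Big(\frac{\theta_1}{\sqrt{\lambda_2}}
-\frac{\theta_2}{\sqrt{\lambda_1}}\Big)w'
-\frac{\pi\,w''}{2\sqrt{\lambda_1\lambda_2}}+O(\eta^2).
\label{weak}
\end{equation}

This includes the limit $t\to\infty$ whenever $w,w',w''$ tend to zero.

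\subsection*{The limit $t\to0$}

In this subsection and the next, the inputs are identical and belong to class
I or II.

\medskip\noindent\textbf{(iv) Lower threshold first.} \emph{For fixed
thresholds with $\Delta>0$, as $t\downarrow0$,}
\begin{equation}
c(t)\sim\frac{\Delta^2}{2\pi\sqrt\lambda\,t^3}
\exp\Big[-\frac{\Delta^2}{2\lambda t^2}-\frac{W_3\Delta^2}{6\lambda^2t}
-\frac{(4W_3^2+3\lambda W_4)\Delta^2}{72\lambda^3}-\frac{\theta^2}{2}\Big].
\label{forward}
\end{equation}

\noindent\textbf{(v) Latency.} \emph{Fix $\theta$ and a window $0<|t|\le T$,
and let $\Delta\downarrow0$. Uniformly for $t=x\Delta$ in this window,}
\begin{equation}
\Delta\,c(x\Delta)-r\,\psi(x)\to0,\qquad
\psi(x)=\begin{cases}(\lambda x^3)^{-1}e^{-1/(2\lambda x^2)},&x>0,\\
0,&x\le0.\end{cases}
\label{peak}
\end{equation}
\emph{Any lag $t^*$ that maximizes $c$ in the window satisfies
$t^*\sim\Delta/\sqrt{3\lambda}$. Near $t=0$, $c$ is the sum of a term that
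converges weakly to $r\delta(t)$ and a term that is bounded uniformly in
$\Delta$. If $w$ tends to zero at infinity, $T=\infty$ is allowed.}

\medskip\noindent\textbf{(vi) Higher threshold first.} \emph{For fixed
thresholds with $\Delta>0$, as $t\downarrow0$,}
\begin{equation}
c(-t)\sim\frac{8\,p\,a^7}{b\,\mu^4}\,\varphi\Big(\frac\mu a\Big)\varphi(\beta).
\label{reverse}
\end{equation}
\emph{In particular, $\log c(-t)\sim-3\Delta^2/(W_3t^3)$ in class I, and
$\log c(-t)\sim-\Delta^2/(2At^6)$ in class II.}

\subsection*{The spike auto-correlation function}

\noindent\textbf{(vii) Equal thresholds.} \emph{For $\Delta=0$, as
$t\downarrow0$,}
\begin{equation}
\frac{c(t)}{r}\sim
\begin{cases}
\dfrac{W_3}{2\pi\sqrt3\,\lambda}\Big(1-\dfrac{\pi}{3\sqrt3}\Big)
&\text{in class I},\\[3ex]
\dfrac{4A^{3/2}}{3\pi\lambda B^{1/2}}\,e^{-\beta^2/2}\,t^4&\text{in class II}.
\end{cases}
\label{auto}
\end{equation}

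\subsection*{Partly overlapping inputs}

Suppose that each neuron filters a common white noise together with a private
white noise of relative amplitude $\alpha$, through the same filter. After
normalization, $w$ is divided by $1+\alpha^2$ and the thresholds by
$\sqrt{1+\alpha^2}$, while $\lambda_1=\lambda_2$ is unchanged. Statements
(i)--(iii) apply directly. By (ii), no finite amount of private noise removes
or reverses the preferred order of firing.

\section{Comparison with earlier derivations}

BLS extract the conditional mean and covariance of the slopes from the
four-dimensional density, and then diagonalize the covariance. In their
notation ${\bf q}_0=(\mu-\nu,\mu+\nu)$ and, for identical inputs, $m_+=2a^2$
and $m_-=2b^2$. They expand these quantities at short lags, and approximate
the slope integral by a separate argument in each of four regimes. Rawat et
al.\ (2026) also start from the four-dimensional density and complete the
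square after rotating the slopes.

The rotation of the slopes is thus taken from earlier work, and regression on
independent sums and differences is a standard Gaussian device. So is the use
of difference quotients near zero lag (see Ancona and Letendre, 2020). The
present proof saves work in three places.
\begin{itemize}
\item Rotating the potentials together with the slopes gives Eq.~(\ref{par})
from two scalar regressions. No matrix has to be diagonalized, and the only
one that is inverted is diagonal.
\item In class II, $a^2$ is the conditional variance of the error of the
trapezoidal rule. This replaces an expansion in which all terms below $t^4$
cancel.
\item The inequality (\ref{sandwich}) gives (iv) and (v) without any
integration over the slopes. The identity (\ref{scale}) gives (vi) and (vii),
in both classes, by dominated convergence.
\end{itemize}

Statements (i) and (iii)--(vii) contain the results of BLS on the correlation
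function of the threshold-crossing model, with two misprints corrected. The
factor $1-\pi/(3\sqrt3)$ in Eq.~(\ref{auto}) appears in their Appendix C but
is missing from their main text. Also, their Appendix B interchanges the two
variances in the analogs of Eq.~(\ref{p}) and of the $w'$ term of
Eq.~(\ref{weak}), which matters only if these variances differ. The sign rule
(ii), the uniform limit (\ref{peak}), and the prefactor in
Eq.~(\ref{reverse}) go beyond their statements.

\section{Summary}

The spike correlation function of two threshold-crossing neurons depends on
their slopes through a half-sum $U$ and a half-difference $V$, and both
neurons can fire only if $U>|V|$. For identical inputs these variables are
independent, and reversing the order of the spikes amounts to reversing the
mean of $U$, which determines the direction of the asymmetry. At short lags, a
large positive mean produces the correlation peak, a large negative mean
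suppresses the reversed order, and a zero mean gives the auto-correlation.

\appendix

\section{Spike correlations}

\subsubsection*{Exact form}

Put
\[
S=\frac{g_2(t)+g_1(0)}2,\quad D=\frac{g_2(t)-g_1(0)}2,\quad
U=\frac{\dot g_2(t)+\dot g_1(0)}2,\quad V=\frac{\dot g_2(t)-\dot g_1(0)}2 .
\]
By Eq.~(\ref{cov}), $\av{SD}=\av{SU}=\av{DV}=0$ and
$\av{UV}=(\lambda_2-\lambda_1)/4$, while
\[
\begin{aligned}
\av{D^2}&=\tfrac12(1-w),&\quad\av{DU}&=-\tfrac12w',&\quad
\av{U^2}&=\tfrac12(\lambda-w''),\\
\av{S^2}&=\tfrac12(1+w),&\av{SV}&=\tfrac12w',&
\av{V^2}&=\tfrac12(\lambda+w'').
\end{aligned}
\]
The potentials are at their thresholds when $S=\theta$ and $D=\Delta/2$. Since
$S$ and $D$ are independent, the density of $(g_1(0),g_2(t))$ at this point is
Eq.~(\ref{p}), the Jacobian being $1/2$.

To condition on these values we need only regress $U$ on $D$ and $V$ on $S$.
This gives the means and variances (\ref{par}) and leaves the covariance of
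$U$ and $V$ unchanged. The existence of $P$ ensures that $|w|<1$ and $a,b>0$.
Finally, the two slopes are $U\mp V$, and
\[
(U-V)_+(U+V)_+=(U_+^2-V^2)_+ .
\]
Hence Eq.~(\ref{def}) is Eq.~(\ref{main}). From now on averages over $U,V$
refer to the conditional law.

If $\lambda_1=\lambda_2$, then $U$ and $V$ are independent, and
Eq.~(\ref{single}) holds with $H(u)=\av{(u^2-V^2)_+}$. Writing $V=\nu+bz$,
\[
H(u)=\int_{z_-}^{z_+}\big[u^2-(\nu+bz)^2\big]\varphi(z)\,\dd z .
\]
The primitives of $z\varphi$ and $z^2\varphi$ are $-\varphi$ and
$\Phi-z\varphi$, which gives Eq.~(\ref{H}) and proves (i).

\subsubsection*{Order of firing}

For even $w$, replacing $t$ by $-t$ reverses the signs of $\mu$ and $\nu$ and
preserves $a,b,p$. The function $H(u)=\av{(u^2-V^2)_+}$ is positive for $u>0$
and does not depend on the sign of $\nu$. Therefore
\[
c(t)-c(-t)=\frac pa\int_0^\infty H(u)
\Big[\varphi\Big(\frac{u-\mu}a\Big)-\varphi\Big(\frac{u+\mu}a\Big)\Big]\dd u .
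\]
For every $u>0$ the bracket has the sign of $\mu$, which is that of
$-w'\Delta$. This proves (ii).

\subsubsection*{Nearly independent inputs}

The covariance matrix of $P$ is $\Sigma+E$, where
$\Sigma={\rm diag}(1,\lambda_1,1,\lambda_2)$ and $E=O(\eta)$ has zero
diagonal. Its determinant is $[1+O(\eta^2)]\det\Sigma$, and its inverse is
$\Sigma^{-1}-\Sigma^{-1}E\Sigma^{-1}+O(\eta^2)$. Thus, if $P_0$ is the density
for $E=0$,
\[
\frac{P}{P_0}=1+\theta_1\theta_2w
+\Big(\frac{\theta_1q_2}{\lambda_2}-\frac{\theta_2q_1}{\lambda_1}\Big)w'
-\frac{q_1q_2}{\lambda_1\lambda_2}w''
+O\big(\eta^2(1+|q|^4)e^{C\eta|q|^2}\big)
\]
for a constant $C$. Under the weight $q_1q_2P_0/r_1r_2$ on the positive
quadrant, the $q_i$ are independent Rayleigh variables with means
$\sqrt{\pi\lambda_i/2}$ (Sec.~3). For small $\eta$ the remainder averages to
$O(\eta^2)$, and we obtain (iii).

\section{The limit $t\to0$}

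In both classes, as $t\downarrow0$,
\begin{equation}
1-w=\frac{\lambda t^2}{2}\Big[1-\frac{W_3t}{3\lambda}
-\frac{W_4t^2}{12\lambda}+o(t^2)\Big],\qquad
w'=-\lambda t\Big[1-\frac{W_3t}{2\lambda}+O(t^2)\Big].
\label{taylor}
\end{equation}
Hence $\mu=\Delta t^{-1}[1+O(t)]$ and $\nu=-\frac12\lambda\theta t+O(t^2)$. We
claim that
\begin{equation}
\begin{aligned}
a^2&\sim W_3t/6,&\quad b^2&\sim W_3t/2&\quad&\text{in class I},\\
a^2&\sim At^4,& b^2&\sim Bt^2&&\text{in class II}.
\end{aligned}
\label{ab}
\end{equation}

In class I, $w''=-\lambda+W_3t+O(t^2)$, and Eq.~(\ref{taylor}) gives
$w'^2/(1-w)=2\lambda-\frac43W_3t+O(t^2)$ and $w'^2/(1+w)=O(t^2)$. Substitution
in Eq.~(\ref{par}) proves the claim, and $b^2>0$ forces $W_3>0$.

In class II the even function $w$ is $C^6$ near $0$, so $g$ has three
continuous mean-square derivatives. Before conditioning, Taylor's formula
gives, in mean square,
\[
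U-\frac{2D}t=\frac{t^2}{12}\,g'''(0)+o(t^2),\qquad
V=\frac t2\,g''(0)+o(t),
\]
while $2D/t\to g'(0)$ and $S\to g(0)$. Subtracting a multiple of $D$ does not
change a variance conditioned on $D$, and
$\Var(X|Y)=\av{X^2}-\av{XY}^2/\av{Y^2}$ is continuous in $X$ and in $Y\ne0$.
Therefore
\[
\frac{a^2}{t^4}\to\frac{\Var(g'''|g')}{144}=A,\qquad
\frac{b^2}{t^2}\to\frac{\Var(g''|g)}{4}=B .
\]
If $A$ or $B$ vanished, then by stationarity $g$ would satisfy a linear
differential equation of order at most three with constant coefficients. Its
values and slopes would span a space of dimension at most three, contrary to
the existence of $P$. This proves Eq.~(\ref{ab}). In both classes it follows
that $a=O(b)$, $a^2+b^2+\nu^2=O(t)$, and $\nu/b\to-\beta$.

\subsubsection*{The correlation peak}

We have $U_+^2-V^2\le(U_+^2-V^2)_+\le U_+^2$. Moreover, the derivative of
$u_+^2$ is nondecreasing with Lipschitz constant $2$, so
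$0\le U_+^2-\mu_+^2-2\mu_+(U-\mu)\le(U-\mu)^2$. Taking averages,
\begin{equation}
\mu_+^2-\nu^2-b^2\;\le\;J\;\le\;\mu_+^2+a^2 .
\label{sandwich}
\end{equation}

For fixed $\Delta>0$ and $t\downarrow0$ this gives $c\sim p\,\Delta^2/t^2$. In
Eq.~(\ref{p}) we have $\sqrt{1-w^2}\sim\sqrt\lambda\,t$ and, by
Eq.~(\ref{taylor}),
\[
\frac1{4(1-w)}=\frac1{2\lambda t^2}+\frac{W_3}{6\lambda^2t}
+\frac{4W_3^2+3\lambda W_4}{72\lambda^3}+o(1).
\]
This proves (iv).

For (v), note that $a,b,\nu$ do not depend on $\Delta$ and that $p=O(1/|t|)$
uniformly in $\Delta$. By Eq.~(\ref{sandwich}), $c=p\mu_+^2+O(1)$ on a small
interval $0<|t|\le t_0$, uniformly in $\Delta$. We take $t_0$ so small that
$w'<0$ on $(0,t_0]$; then $p\mu_+^2$ vanishes for $t<0$. For $t=x\Delta>0$,
Eqs.~(\ref{par}) and (\ref{p}) give
\[
\Delta\,p\mu^2=\frac{R(t)}{x^3}\exp\Big[-\frac1{2L(t)x^2}\Big],\qquad
R=\frac{t^3w'^2\,e^{-\theta^2/(1+w)}}{8\pi(1-w)^2\sqrt{1-w^2}},\qquad
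L=\frac{2(1-w)}{t^2}.
\]
The functions $R$ and $L$ do not depend on $\Delta$, are bounded on $(0,t_0]$,
and tend to $r/\lambda$ and $\lambda$ as $t\downarrow0$. Hence
$\Delta\,p\mu^2\to r\psi(x)$ uniformly on compact subsets of $x>0$. It is
also bounded by $Cx^{-3}e^{-1/(Cx^2)}$, which is integrable and tends to zero
at $0$ and at $\infty$. The convergence is thus uniform, and holds in $L^1$,
on $0<x\le t_0/\Delta$.

On $t_0\le|t|\le T$, $|w|$ stays away from $1$, while $|w'|\le\sqrt\lambda$
and $a^2\le\lambda$. There $c\le p(\mu^2+a^2)$ is bounded uniformly in
$\Delta\le1$, so both terms in Eq.~(\ref{peak}) tend uniformly to zero. The
same holds with $T=\infty$ if $w\to0$. This proves Eq.~(\ref{peak}). The rest
of (v) follows because $\psi$ is continuous, vanishes at infinity, has
integral $1$, and has its unique maximum at $x=1/\sqrt{3\lambda}$.

\subsubsection*{Reversed order and equal thresholds}

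The average $J$ is an integral over the wedge $u>|v|$. For any $\epsilon>0$,
the substitution $u=\epsilon y$, $v=\epsilon xy$ turns it into
\begin{equation}
J=\frac{\epsilon^4}{ab}\int_0^\infty\!\!\int_{-1}^1y^3(1-x^2)\,
\varphi\Big(\frac{\epsilon y-\mu}a\Big)
\varphi\Big(\frac{\epsilon xy-\nu}b\Big)\,\dd x\,\dd y .
\label{scale}
\end{equation}
The last factor is bounded, so it remains only to choose $\epsilon$ and apply
dominated convergence.

For (vi), the lag $-t$ corresponds to replacing $\mu,\nu$ by $-\mu,-\nu$,
where $\mu\sim\Delta/t>0$. Take $\epsilon=a^2/\mu$. Then $\epsilon/a\to0$,
$\epsilon/b\to0$, and
\[
\varphi\Big(\frac{\epsilon y+\mu}a\Big)
=\varphi\Big(\frac\mu a\Big)\,e^{-y}\,e^{-\epsilon^2y^2/2a^2}.
\]
After division by $\varphi(\mu/a)$, the double integral tends to
\[
\varphi(\beta)\int_0^\infty y^3e^{-y}\dd y\int_{-1}^1(1-x^2)\,\dd x
=8\varphi(\beta),
\]
which is Eq.~(\ref{reverse}). Since $\log p=O(t^{-2})$ and
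$\log(a^7/b\mu^4)=O(|\log t|)$, we have $\log c(-t)\sim-\mu^2/2a^2$.
Equation (\ref{ab}) completes the proof of (vi).

For (vii), $\mu=0$ and $p\sim r/(\lambda t)$. Take $\epsilon=a$, so that the
prefactor in Eq.~(\ref{scale}) is $a^3/b$ and the first Gaussian factor is
$\varphi(y)$. In class II, $a/b\to0$, and the double integral tends to
\[
\frac43\,\varphi(\beta)\int_0^\infty y^3\varphi(y)\,\dd y
=\frac4{3\pi}\,e^{-\beta^2/2}.
\]
In class I, $a/b\to1/\sqrt3$ and $\beta=0$. Integrating over $y$ and setting
$x=\sqrt3\tan s$, the limit is
\[
\frac1\pi\int_{-1}^1\frac{(1-x^2)\,\dd x}{(1+x^2/3)^2}
=\frac{\sqrt3}\pi\int_{-\pi/6}^{\pi/6}(2\cos2s-1)\,\dd s
=\frac3\pi\Big(1-\frac{\pi}{3\sqrt3}\Big).
\]
By Eq.~(\ref{ab}), $a^3/b\sim W_3t/(6\sqrt3)$ in class I and
$a^3/b\sim A^{3/2}B^{-1/2}t^5$ in class II. Multiplying these factors gives
Eq.~(\ref{auto}). \hfill$\square$

\section*{References}

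\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item Ancona, M., \& Letendre, T. (2020). Zeros of smooth stationary Gaussian
processes. arXiv:2007.03240.

\item Badel, L. (2011). Firing statistics and correlations in spiking neurons:
A level-crossing approach. \emph{Physical Review E}, 84, 041919.

\item Burak, Y., Lewallen, S., \& Sompolinsky, H. (2009). Stimulus-dependent
correlations in threshold-crossing spiking neurons. \emph{Neural Computation},
21, 2269--2308. arXiv:0902.2037.

\item Cram\'er, H., \& Leadbetter, M.~R. (1967). \emph{Stationary and related
stochastic processes}. New York: Wiley.

\item Di Bernardino, E., Le\'on, J.~R., \& Tchumatchenko, T. (2014).
Cross-correlations and joint Gaussianity in multivariate level crossing
models. \emph{Journal of Mathematical Neuroscience}, 4, 22.

\item Jung, P. (1994). Threshold devices: Fractal noise and neural talk.
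\emph{Physical Review E}, 50, 2513--2522.

\item Rawat, S., Morone, F., Heeger, D.~J., \& Martiniani, S. (2026). Exact
variance and Fano factor for arbitrary level crossings in stationary Gaussian
processes. arXiv:2605.25278.

\item Rice, S.~O. (1954). Mathematical analysis of random noise. In N.~Wax
(Ed.), \emph{Selected papers on noise and stochastic processes}
(pp.~133--294). New York: Dover.

\item Schwalger, T. (2021). Mapping input noise to escape noise in
integrate-and-fire neurons: A level-crossing approach. \emph{Biological
Cybernetics}, 115, 539--562. arXiv:2109.07416.

\item Tchumatchenko, T., Malyshev, A., Geisel, T., Volgushev, M., \& Wolf, F.
(2010). Correlations and synchrony in threshold neuron models. \emph{Physical
Review Letters}, 104, 058102. arXiv:0810.2901.

\end{list}

\end{document}
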